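\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\begin{document}

\begin{frontmatter}

\title{The Unstable-Pole $\mathcal{L}_p$ Bound in Feedback Control: A Correction and a One-Step Entropy Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we revisit the Fang--Zhu lower bound on the $\mathcal{L}_p$ norm of the error signal of a single-input linear time-invariant plant under causal, mean-square stabilizing control. The initial state has a density, and the disturbance is exogenous with finite conditional entropies. As printed, the bound involves the upper limit of these entropies, and we show that it is false for every $p\in[1,\infty]$. It becomes true when the entropies are first averaged over long windows. We prove this by summing a one-line inequality for the entropy of the unstable modes, without mutual information or an information-rate lemma. The printed bound follows whenever the conditional entropies converge, and indeed for every sequence of conditional entropies for which it is valid for all feedback loops and all $p$.
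\end{abstract}

\end{frontmatter}

\section{Introduction}

Unstable poles limit how well feedback can attenuate a disturbance. For linear time-invariant (LTI) loops, this is expressed by the sensitivity integral that originates with \citet{Bode}. Information theory extends such limits to general causal controllers. In particular, \citet{Zang} gave an entropic version of the integral, \citet{MDD} and \citet{MD} treated side information and noisy channels, and \citet{Okano} treated complementary sensitivity.

In this line of work, the main result of \citet[Theorem~3]{FZ} asserts that the error $\mathbf{e}_k$ of a stabilized LTI plant satisfies
\begin{flalign} & \label{printed}
\limsup_{k\to\infty}\|\mathbf{e}_k\|_p\geq\frac{M}{c_p}\,2^{\limsup_{k\to\infty}h_k}.
& \end{flalign}
Here $M$ is the product of the magnitudes of the unstable poles, $h_k$ is the entropy of the current disturbance given its past, and $c_p$ is an explicit constant. Their proof writes $h(\mathbf{e}_k)=h_k+I_k$ with $I_k$ a mutual information, and bounds $\sum_k I_k$ below by the information that the error sequence carries about the initial state. It then imports from \citet{MDD} the lemma that this information grows at rate at least $\log M$. It also uses the identity
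\begin{flalign} & \label{cesaro}
\liminf_{k\to\infty}I_k=\liminf_{k\to\infty}\frac{I_0+\cdots+I_k}{k+1},
& \end{flalign}
which can fail when $I_k$ oscillates. In fact, \eqref{printed} is itself false in the stated generality (Proposition~\ref{counter}), so it cannot be proved as printed.

In this paper, we prove \eqref{printed} with $\limsup_k h_k$ replaced by a window average $\bar h$. The two agree when $h_k$ converges, as it does for a stationary disturbance. Whenever they differ and $\limsup_k h_k$ is finite, some loop with the same $\{h_k\}$ violates \eqref{printed} for $p=1$ (Proposition~\ref{converse}). In this sense the corrected theorem retains all that is true of the printed one. The proof consists of summing
\begin{flalign} &
h(\mathbf{u}_{k+1})+h(\mathbf{e}_k)\geq h(\mathbf{u}_k)+h_k+\log M, \nonumber
& \end{flalign}
where $\mathbf{u}_k$ is the unstable part of the state. This inequality comes from one linear change of variables, and it replaces both the chain of mutual informations and the imported lemma.

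The rest of the paper has three parts. Section~2 fixes notation, Section~3 contains the theorem, its consequences and the counterexamples, and Section~4 concludes.

Note that several ingredients are borrowed. The causality identity \eqref{causal} and the use of Lemma~\ref{maxent} are as in \citet{FZ}. One-step entropy balances for feedback appear in \citet{TL}. Isolating the unstable modes and tracking their entropy is the usual route to information-rate bounds; see \citet{NE}, \citet{MDD} and, for a short recent version, \citet{Li}. Those arguments condition the state on a growing signal history and start from a finite initial entropy, and the information rate they produce must still be converted into a bound on the error. The simplification here is to apply the balance, unconditioned, to the pair consisting of the state and the current error. This bounds the error directly.

\section{Preliminaries}

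Random quantities are in boldface, logarithms are to base $2$, and $\mathbf{d}_{m,\ldots,k}$ stands for $(\mathbf{d}_m,\ldots,\mathbf{d}_k)$. We write $\|\mathbf{x}\|_p=(\mathbb{E}|\mathbf{x}|^p)^{1/p}$, with the essential supremum for $p=\infty$. We use the following textbook properties of the differential entropy $h$ \citep{CT}: the chain rule, the fact that conditioning does not increase entropy, and
\begin{flalign} & \label{linear}
h\left(G\mathbf{x}+f(\mathbf{s})\,|\,\mathbf{s}\right)=h(\mathbf{x}\,|\,\mathbf{s})+\log|\det G|
& \end{flalign}
for an invertible matrix $G$ and a measurable $f$.

\begin{defn}
For a real process $\{\mathbf{d}_k\}$ with finite conditional entropies $h_k=h(\mathbf{d}_k|\mathbf{d}_{0,\ldots,k-1})$, the window entropy rate is
\begin{flalign} & \label{hbar}
\bar h=\inf_{N\geq1}\,\limsup_{m\to\infty}\frac{1}{N}\sum_{k=m}^{m+N-1}h_k.
& \end{flalign}
\end{defn}

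The exponent in \eqref{printed} is the term $N=1$ of this infimum. With $h_\infty(\mathbf{d})=\limsup_k(h_0+\cdots+h_k)/(k+1)$ the usual entropy rate, cutting a long sum into blocks of length $N$ gives
\begin{flalign} & \label{order}
h_\infty(\mathbf{d})\leq\bar h\leq\limsup_{k\to\infty}h_k.
& \end{flalign}
The next lemma is classical \citep{Dolinar}; its proof is included for completeness.

\begin{lem} \label{maxent}
Let $c_p=2\Gamma(1+1/p)(p\mathrm{e})^{1/p}$ for $1\leq p<\infty$, and $c_\infty=2$. If a real random variable $\mathbf{x}$ has a density and $\|\mathbf{x}\|_p=\mu<\infty$, then $h(\mathbf{x})\leq\log(c_p\mu)$. Equality holds for the density
\begin{flalign} &
f_{p,\mu}(x)=\frac{\mathrm{e}^{-|x|^p/(p\mu^p)}}{2\Gamma(1+1/p)\,p^{1/p}\mu}, \nonumber
& \end{flalign}
understood as uniform on $[-\mu,\mu]$ when $p=\infty$.
\end{lem}

\begin{pf}
Nonnegativity of relative entropy gives $h(\mathbf{x})\leq-\mathbb{E}\log f_{p,\mu}(\mathbf{x})=\log(c_p\mu)$. A variable with density $f_{p,\mu}$ has $\mathcal{L}_p$ norm $\mu$ and gives equality.
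\qed \end{pf}

\section{$\mathcal{L}_p$ Bounds from a One-Step Entropy Inequality}

In this section, we consider the plant
\begin{flalign} & \label{plant}
\mathbf{x}_{k+1}=A\mathbf{x}_k+B\mathbf{e}_k,\qquad\mathbf{y}_k=C\mathbf{x}_k,
& \end{flalign}
with $\mathbf{x}_k\in\mathbb{R}^n$ and $\mathbf{e}_k,\mathbf{y}_k\in\mathbb{R}$, in the loop
\begin{flalign} & \label{controller}
\mathbf{e}_k=\mathbf{z}_k+\mathbf{d}_k,\qquad\mathbf{z}_k=K_k(\mathbf{y}_{0,\ldots,k},\mathbf{w}).
& \end{flalign}
The maps $K_k$ are measurable and otherwise arbitrary, and $\mathbf{w}$ collects any randomness in the controller, including a random $\mathbf{z}_0$.

The standing assumptions are those of \citet{FZ}, made explicit: $\mathbf{x}_0$ has a density, $\{\mathbf{d}_k\}$ is independent of $(\mathbf{x}_0,\mathbf{w})$, and each $h_k$ is finite. We call the controller stabilizing if $\limsup_k\mathbb{E}|\mathbf{x}_k|^2<\infty$. Fang and Zhu write a limit here. Our theorem holds, and our counterexamples are stabilizing, under either definition.

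\begin{thm} \label{main}
Consider the loop \eqref{plant}--\eqref{controller} under the standing assumptions, and let $M=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}$. If the controller is stabilizing, then for all $p\in[1,\infty]$,
\begin{flalign} & \label{bound}
\limsup_{k\to\infty}\|\mathbf{e}_k\|_p\geq\frac{M}{c_p}\,2^{\bar h}.
& \end{flalign}
\end{thm}

\begin{pf}
We may assume that the left side is finite. By Lemma~\ref{maxent}, it suffices to show that $L=\limsup_kh(\mathbf{e}_k)$ is at least $\bar h+\log M$. The history $\mathbf{s}_k=(\mathbf{x}_0,\mathbf{w},\mathbf{d}_{0,\ldots,k-1})$ determines $\mathbf{x}_{0,\ldots,k}$, $\mathbf{z}_k$ and $\mathbf{e}_{0,\ldots,k-1}$. Hence, by \eqref{linear} and independence,
\begin{flalign} & \label{causal}
h(\mathbf{e}_k|\mathbf{s}_k)=h(\mathbf{d}_k|\mathbf{s}_k)=h_k.
& \end{flalign}
In particular $h(\mathbf{e}_k)\geq h_k$, which settles the case $M=1$.

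Otherwise, put $A$ in real Schur form with its $r$ eigenvalues of magnitude greater than one last, and let $\mathbf{u}_k$ consist of the last $r$ coordinates of the state. Then
\begin{flalign} &
\mathbf{u}_{k+1}=U\mathbf{u}_k+b\,\mathbf{e}_k,\qquad|\det U|=M. \nonumber
& \end{flalign}
By stability and Lemma~\ref{maxent}, applied to each coordinate, there are constants $m_0$ and $H$ such that $h(\mathbf{u}_k)\leq H$ and $h(\mathbf{e}_k)<\infty$ for $k\geq m_0$.

\emph{A starting value.} The matrix $R=[U^{r-1}b~\cdots~Ub~~b]$ is invertible. If it were not, the controllability test of \citet{Hautus} would give a complex row vector $\xi\neq0$ with $\xi U=\lambda\xi$ and $\xi b=0$. Then $\xi\mathbf{u}_k=\lambda^k\xi\mathbf{u}_0$, where $|\lambda|>1$, and $\xi\mathbf{u}_0\neq0$ almost surely because $\mathbf{u}_0$ has a density. This contradicts stability. Since $\mathbf{u}_{m+r}=U^r\mathbf{u}_m+R\,\mathbf{e}_{m,\ldots,m+r-1}$, the chain rule with \eqref{linear} and \eqref{causal} gives, for $m\geq m_0$,
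\begin{flalign}
h(\mathbf{u}_{m+r})&\geq h(\mathbf{u}_{m+r}|\mathbf{u}_m) \nonumber \\
&\geq\log|\det R|+\sum_{k=m}^{m+r-1}h_k. \label{start}
& \end{flalign}
Thus $h(\mathbf{u}_k)$ is finite for $k\geq m_0+r$.

\emph{The one-step inequality.} The linear map $(\mathbf{u}_k,\mathbf{e}_k)\mapsto(\mathbf{u}_{k+1},\mathbf{e}_k)$ has determinant $\det U$, and $h(\mathbf{e}_k|\mathbf{u}_k)\geq h_k$ by \eqref{causal}. So, for $k\geq m_0+r$,
\begin{flalign}
h(\mathbf{u}_{k+1})+h(\mathbf{e}_k)&\geq h(\mathbf{u}_{k+1},\mathbf{e}_k) \nonumber \\
&=h(\mathbf{u}_k,\mathbf{e}_k)+\log M \nonumber \\
&\geq h(\mathbf{u}_k)+h_k+\log M. \label{step}
& \end{flalign}

\emph{Summation.} Let $m\geq m_0$ and $N>r$. Summing \eqref{step} over $m+r\leq k<m+N$, and using \eqref{start} and $h(\mathbf{u}_{m+N})\leq H$, we obtain
\begin{flalign} & \label{window}
\sum_{k=m+r}^{m+N-1}\left[h(\mathbf{e}_k)-\log M\right]\geq\sum_{k=m}^{m+N-1}h_k-c,
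& \end{flalign}
where $c=H-\log|\det R|$. Letting $m\to\infty$ yields $(N-r)(L-\log M)\geq N\bar h-c$. Now divide by $N-r$ and let $N\to\infty$.
\qed \end{pf}

The starting value \eqref{start} is what spares us any assumption on $h(\mathbf{x}_0)$ or on the moments of the early errors, and it makes \eqref{window} uniform in $m$. If $h(\mathbf{u}_0)$ and all $h(\mathbf{e}_k)$ are assumed finite, then summing \eqref{step} from $k=0$ already gives the bound with exponent $h_\infty(\mathbf{d})$, and that step can be omitted.

\subsection{Special Cases}

We first record when the printed form is recovered.

\begin{cor} \label{recover}
Under the hypotheses of Theorem~\ref{main}, inequality \eqref{printed} holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\bar h=\limsup_kh_k$, which is so if $h_k$ has a limit or if $h_{k+1}-h_k\to0$;
\item[(b)] $\limsup_kh_k=+\infty$;
\item[(c)] the sequence $I_k=h(\mathbf{e}_k)-h_k$ satisfies \eqref{cesaro}.
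\end{enumerate}
\end{cor}

\begin{pf}
Case (a) is Theorem~\ref{main}; under either sufficient condition, every term of the infimum in \eqref{hbar} equals $\limsup_kh_k$. Case (b) follows from $h(\mathbf{e}_k)\geq h_k$ and Lemma~\ref{maxent}. In case (c), we may assume that the left side of \eqref{printed} is finite. Since $I_k\geq0$, inequality \eqref{window} with $m=m_0$ shows that the right side of \eqref{cesaro} is at least $\log M$. Hence $L\geq\limsup_kh_k+\log M$.
\qed \end{pf}

Case (c) covers every loop for which the faulty step of the original argument happens to be valid.

For $p=2$ and $p=\infty$, Theorem~\ref{main} reads
\begin{flalign}
&\limsup_{k\to\infty}\mathbb{E}\,\mathbf{e}_k^2\geq\frac{M^2\,2^{2\bar h}}{2\pi\mathrm{e}},\qquad
\limsup_{k\to\infty}\|\mathbf{e}_k\|_\infty\geq\frac{M\,2^{\bar h}}{2}. \nonumber
& \end{flalign}
The first bound can be attained. Take $A=a>1$, $B=C=1$, i.i.d.\ standard Gaussian $\mathbf{x}_0,\mathbf{d}_0,\mathbf{d}_1,\ldots$, and $\mathbf{z}_k=-(a-a^{-1})\mathbf{y}_k$. Then $\mathbb{E}\,\mathbf{x}_k^2\to1/(1-a^{-2})$ and $\mathbb{E}\,\mathbf{e}_k^2\to a^2$.

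\subsection{The Power-Spectral Form}

By \eqref{order}, the bound \eqref{bound} remains true with exponent $h_\infty(\mathbf{d})$, with no stationarity assumption. This is inequality (18) of \citet{FZ}, from which their spectral bounds are derived, so those bounds are unaffected by the correction. For example, a stationary Gaussian disturbance with spectral density $S_{\mathbf{d}}$ has $h_\infty(\mathbf{d})=\frac{1}{2\pi}\int_{-\pi}^{\pi}\log\sqrt{2\pi\mathrm{e}S_{\mathbf{d}}(\omega)}\,\mathrm{d}\omega$ \citep{CT}. Under the hypotheses of Theorem~\ref{main}, it follows that
\begin{flalign} &
\limsup_{k\to\infty}\mathbb{E}\,\mathbf{e}_k^2\geq M^2\,2^{\frac{1}{2\pi}\int_{-\pi}^{\pi}\log S_{\mathbf{d}}(\omega)\,\mathrm{d}\omega}. \nonumber
& \end{flalign}

\subsection{From Poles to Zeros}

\citet[Theorem~7]{FZ} also bound the plant output, by a second argument that rests on \citet{Okano}. With exponent $\bar h$, such a bound follows by applying Theorem~\ref{main} to the classical inverse system. Suppose that the transfer function is not identically zero, and let $\nu\geq1$ be the least integer with $\rho=CA^{\nu-1}B\neq0$. Let $\varphi_j$ be the zeros of the plant, that is, the roots, with multiplicity, of
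\begin{flalign} &
Z(s)=\det\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}. \nonumber
& \end{flalign}

\begin{cor}
Under the hypotheses of Theorem~\ref{main}, if the transfer function is not identically zero, then
\begin{flalign} &
\limsup_{k\to\infty}\|\mathbf{y}_k\|_p\geq\frac{|\rho|}{c_p}\,2^{\bar h}\prod_j\max\{1,|\varphi_j|\}. \nonumber
& \end{flalign}
\end{cor}

\begin{pf}
Put $F=CA^\nu/\rho$ and $\tilde{\mathbf{e}}_k=(\mathbf{z}_k+F\mathbf{x}_k)+\mathbf{d}_k$. Then $\mathbf{y}_{k+\nu}=\rho\,\tilde{\mathbf{e}}_k$ and $\mathbf{x}_{k+1}=(A-BF)\mathbf{x}_k+B\tilde{\mathbf{e}}_k$. Apart from stability, the proof of Theorem~\ref{main} requires of the control only that it be a function of $\mathbf{s}_k$, so it applies to this loop. Expanding in powers of $1/s$ gives
\begin{flalign} &
\rho\left[1+F(sI-A)^{-1}B\right]=s^\nu C(sI-A)^{-1}B. \nonumber
& \end{flalign}
Multiplying by $\det(sI-A)$, we get $\rho\det(sI-A+BF)=s^\nu Z(s)$. The nonzero eigenvalues of $A-BF$ are therefore the nonzero $\varphi_j$.
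\qed \end{pf}

\subsection{Necessity of the Correction}

Nothing above depends on this subsection. Both examples exploit the same freedom: the controller can postpone its effort to instants at which the disturbance is small. In both, all signals have zero mean and $\mathbf{z}_0=0$, so that $\{\mathbf{d}_k\}$, $\mathbf{x}_0$ and $\mathbf{z}_0$ are mutually independent, as \citet{FZ} require. We take $\mathbf{x}_0$ standard Gaussian and $\mathbf{d}_k=\sigma_k\mathbf{v}_k$, where $\sigma_k>0$ and the $\mathbf{v}_k$ are i.i.d.\ with density $f_{p,1}$. Thus $\|\mathbf{d}_k\|_p=\sigma_k$ and $h_k=\log(c_p\sigma_k)$, and the right side of \eqref{printed} is $M\limsup_k\sigma_k$.

\begin{prop} \label{counter}
For every $p\in[1,\infty]$, there is a loop satisfying the standing assumptions, with a deterministic linear controller and with $\mathbb{E}|\mathbf{x}_k|^2$ finite and eventually constant, in which the left side of \eqref{printed} is $1$ and the right side is $3/2$.
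\end{prop}

\begin{pf}
Take
\begin{flalign} &
A=\begin{bmatrix}3/2&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad B=C^{\mathrm{T}}=\begin{bmatrix}1\\0\\0\end{bmatrix}. \nonumber
& \end{flalign}
Then $M=3/2$, $\mathbf{y}_{k+1}=1.5\,\mathbf{y}_k+\mathbf{e}_k$, and $\mathbf{x}_k=(\mathbf{y}_k,\mathbf{y}_{k-1},\mathbf{y}_{k-2})$ for $k\geq2$. Let $\mathbf{z}_k=-g_k\mathbf{y}_k$, where $g_k$ and $\sigma_k$ have period three and, with $\varepsilon=1/40$,
\begin{flalign} &
(g_0,g_1,g_2)=(0,\,0.9,\,1.5),\quad(\sigma_0,\sigma_1,\sigma_2)=(1,\varepsilon,\varepsilon). \nonumber
& \end{flalign}
For $j\geq1$, we have
\begin{flalign}
&\mathbf{y}_{3j}=\mathbf{d}_{3j-1},\qquad\mathbf{y}_{3j+1}=1.5\,\mathbf{y}_{3j}+\mathbf{d}_{3j}, \nonumber \\
&\mathbf{y}_{3j+2}=0.6\,\mathbf{y}_{3j+1}+\mathbf{d}_{3j+1}. \nonumber
& \end{flalign}
So $\mathbb{E}\,\mathbf{y}_k^2$ is finite and has period three for $k\geq3$, and $\mathbb{E}|\mathbf{x}_k|^2$ is constant for $k\geq5$. The triangle inequality gives $\|\mathbf{y}_{3j+1}\|_p\leq1+1.5\varepsilon$ and $\|\mathbf{y}_{3j+2}\|_p\leq0.6+1.9\varepsilon$. Hence $\|\mathbf{e}_{3j}\|_p=1$, while
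\begin{flalign}
&\|\mathbf{e}_{3j+1}\|_p\leq0.9+2.35\varepsilon<1, \nonumber \\
&\|\mathbf{e}_{3j+2}\|_p\leq0.9+3.85\varepsilon<1. \nonumber
& \end{flalign}
Therefore $\limsup_k\|\mathbf{e}_k\|_p=1$.
\qed \end{pf}

The failure is not special to periodic disturbances.

\begin{prop} \label{converse}
Let $1\leq p<2$, and let $\{h_k\}$ be any real sequence with $\bar h<\limsup_kh_k<\infty$. Then \eqref{printed} fails for some scalar loop that satisfies the standing assumptions, has these conditional entropies, and has $\mathbb{E}\,\mathbf{x}_k^2$ finite and eventually constant.
\end{prop}

\begin{pf}
Set $\sigma_k=2^{h_k}/c_p$. After rescaling all signals, we may assume that $\limsup_k\sigma_k=1$. By \eqref{hbar}, there are $N\geq1$ and $\delta>0$ such that every sufficiently late block of $N$ consecutive instants contains a $k\geq1$ with $\sigma_k\leq1-\delta$. Call such instants quiet.

Take $A=a\in(1,2]$ and $B=C=1$. Let $\mathbf{z}_k=-(a-a^{-N})\mathbf{y}_k$ at quiet instants, and $\mathbf{z}_k=0$ otherwise. The closed-loop multiplier is $a^{-N}$ or $a$, respectively, so its product over a late block is at most $1/a$. By independence, $q_k=\mathbb{E}\,\mathbf{x}_k^2$ satisfies $q_{k+N}\leq a^{-2}q_k+\gamma$ for large $k$, where $\gamma=N4^N\sup_k\mathbb{E}\,\mathbf{d}_k^2$ does not depend on $a$. Thus $\{q_k\}$ is bounded, and
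\begin{flalign} &
\limsup_{k\to\infty}\|\mathbf{z}_k\|_p^2\leq\frac{\gamma\,(a-a^{-N})^2}{1-a^{-2}}. \nonumber
& \end{flalign}
The right side tends to $0$ as $a\downarrow1$. Fix $a>1$ for which it is at most $\delta^2$. Since $\mathbf{z}_k=0$ outside quiet instants, $\limsup_k\|\mathbf{e}_k\|_p\leq1<a=M$.

It remains to make the second moment constant. Fix $Q>\sup_kq_k$, and let $\mathbf{w}_0=\mathbf{w}_1=0$. For $k\geq2$, independently of everything else, let $\mathbf{w}_k=\pm\sqrt{k(Q-q_k)}$ with probability $1/(2k)$ each, and $\mathbf{w}_k=0$ otherwise. Let a new controller apply the previous rule to its input minus $\mathbf{w}_k$, and add $\mathbf{w}_{k+1}-a\mathbf{w}_k$ to the result. The new state is $\mathbf{x}_k+\mathbf{w}_k$, whose second moment is $Q$ for $k\geq2$. Since $p<2$, we have $\|\mathbf{w}_k\|_p\to0$, so $\limsup_k\|\mathbf{e}_k\|_p$ is unchanged.
\qed \end{pf}

Together, Corollary~\ref{recover} and Proposition~\ref{converse} determine the range of the printed statement. For a given real sequence $\{h_k\}$, inequality \eqref{printed} holds for all $p$ and all stabilized loops satisfying the standing assumptions if and only if $\limsup_kh_k$ equals $\bar h$ or $+\infty$.

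\section{Conclusion}

We have derived the unstable-pole $\mathcal{L}_p$ bound for stabilized single-input LTI plants by telescoping the one-step inequality \eqref{step}. The exponent is the window entropy rate of the disturbance. It coincides with the printed exponent when the conditional entropies converge, whereas the printed exponent is too large in general. We have not determined which oscillating disturbances allow \eqref{bound} to be attained, and this is a natural question for further work.

\end{document}
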